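\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{mathpazo}
\usepackage{enumitem}
\usepackage[top=2cm,bottom=2cm,left=2.2cm,right=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label={\rm(\roman*)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\gra}{\operatorname{gra}}
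\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dist}{\operatorname{d}}
\newcommand{\Pro}{\operatorname{P}}
\newcommand{\Nor}{\operatorname{N}}
\newcommand{\J}{\operatorname{J}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}

\begin{document}

\title{Optimal $Q$-Linear Factors of Generalized Proximal Point Algorithms for Monotone Inclusions with Nonunique Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Ouyang proved that the inexact generalized proximal point algorithm converges $Q$-linearly when the monotone operator is metrically subregular and has exactly one zero. We remove the uniqueness assumption and find the best possible per-step factors. There are three: one for the distance to the solution set, one for the iterates in finite dimension, and one for the iterates in a general Hilbert space. The second extends a theorem of Rockafellar to all relaxation coefficients. The third shows that his factor is not valid in $\ell^2$, where the constant of subregularity has to be doubled. All lower bounds come from error-free iterations.
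\end{abstract}

\section{Introduction}\label{sec:intro}

In this paper,
\[
\text{$\HH$ is a real Hilbert space and $A:\HH\to2^{\HH}$ is maximally monotone with $Z:=\zer A\neq\varnothing$.}
\]
The \emph{generalized proximal point algorithm} looks for a point of $Z$ by means of the recursion
\begin{equation}\label{eq:GPPA}
(\forall k\in\NN)\quad x_{k+1}=(1-\lambda_k)x_k+\lambda_k\J_{c_kA}x_k+\eta_ke_k,
\end{equation}
with $x_0\in\HH$, relaxation coefficients $\lambda_k\in\left]0,2\right[$ and $\eta_k\geq0$, regularization coefficients $c_k>0$, and errors $e_k\in\HH$.

Suppose that $A$ is metrically subregular with constant $\kappa$ at the limit $\hat x$ of the iterates and that the relative errors tend to zero. Ouyang's $Q$-linear convergence theorem \cite[Theorem~5.6]{Ouyang} shows that, if $Z=\{\hat x\}$, then
\begin{equation}\label{eq:rho0}
\frac{\norm{x_{k+1}-\hat x}}{\norm{x_k-\hat x}}\leq\rho_0\Big(\lambda_k,\frac{\kappa}{c_k}\Big)+o(1),
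\quad\text{where}\quad
\rho_0(\lambda,t):=\max\Big\{\Big(1-\frac{\lambda}{1+t}\Big)^2,\,1-\frac{\lambda(2-\lambda)}{1+t^2}\Big\}^{\frac12}.
\end{equation}
The factor $\rho_0$ is due to Gu and Yang \cite{GuYang}, who refined work of Tao and Yuan \cite{TaoYuan} and showed that $\rho_0$ is optimal when the solution is unique. For a general set $Z$, Rockafellar \cite{Rock21,Rock23} obtained \eqref{eq:rho0} when $\lambda_k\equiv1$ and $\HH$ is finite-dimensional. For general $Z$ and general $\lambda_k$, the results of \cite{ShenPan} and \cite[Theorem~5.12]{Ouyang} bound the distance to $Z$ with a larger factor and lead to $R$-linear convergence of the iterates.

\emph{Our aim is to determine what replaces \eqref{eq:rho0} for arbitrary solution sets, arbitrary relaxation coefficients, and arbitrary Hilbert spaces.}

The answer involves three explicit functions $\sigma$, $\rho_1$, and $\rho_2$, given in Definition~\ref{def:factors}. We prove the following.
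\begin{itemize}
\item[\textbf{R1:}] Without any uniqueness assumption, the iterates converge $Q$-linearly. The estimate \eqref{eq:rho0} holds with $\rho_2$ in every Hilbert space, and with $\rho_1$ if $Z$ is finite-dimensional or polyhedral. The distance to $Z$ contracts with factor $\sigma$ (Theorem~\ref{thm:main}).
\item[\textbf{R2:}] None of $\sigma$, $\rho_1$, $\rho_2$ can be lowered at any pair $(\lambda,t)\in\left]0,2\right[\times\left]0,\infty\right[$ (Theorem~\ref{thm:optimal}). In particular, in dimensions $2\leq n<\infty$ the factor $\rho_0(\lambda,t)$ remains valid without uniqueness if and only if $\lambda\geq1$ or $t(t+1-\lambda)\leq\lambda(1-\lambda)$.
\item[\textbf{R3:}] Rockafellar's estimate holds in Hilbert spaces with $2\kappa$ in place of $\kappa$. The number $2$ is optimal even for the exact classical algorithm with a constant coefficient (Corollary~\ref{cor:classical}).
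\end{itemize}
We also give a positive answer to \cite[Question~3.8]{Ouyang} (Proposition~\ref{prop:question}).

Section~\ref{sec:prelim} contains standard facts, the definition of the factors, and an inequality for three vectors. Section~\ref{sec:subreg} treats a single step under metrical subregularity and constructs a family of planar operators. Section~\ref{sec:GPPA} proves the convergence theorem and its optimality, with comparisons to earlier work given in remarks. Section~\ref{sec:conclusion} lists what remains open.

Our notation follows \cite{BC,Ouyang}. We write $\NN=\{0,1,\ldots\}$, $\RR_+=\left[0,\infty\right[$, and $\J_{\gamma A}=(\Id+\gamma A)^{-1}$. The closed ball with center $x$ and radius $r$ is $B[x;r]$. For a nonempty closed convex set $C$, the symbols $\dist(\cdot,C)$, $\Pro_C$, and $\Nor_C$ denote its distance function, projector, and normal cone operator. We identify $\RR^2$ with $\CC$, so that $\innp{a,w}=\re(a\overline w)$ and $\zeta\Id$ is monotone whenever $\re\zeta\geq0$. The square-summable sequences in $\CC$ form the real Hilbert space $\ell^2$. The notation $a_k\leq b_k+o(1)$ means $\limsup_k(a_k-b_k)\leq0$.

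\section{Preliminaries}\label{sec:prelim}

\subsection{Resolvents of monotone operators}

\begin{fact}{\rm\cite[Chapter~23]{BC}}\label{fact:resolvent}
The set $Z$ is closed and convex. For $\gamma>0$, the resolvent $\J_{\gamma A}$ is a nonexpansive mapping on $\HH$ with fixed point set $Z$. Let $x\in\HH$, $z\in Z$, $u:=\J_{\gamma A}x$, and $v:=x-u$.
\begin{enumerate}
\item\label{fact:resolvent:mono} We have $v/\gamma\in Au$, and hence $\innp{u-z,v}\geq0$.
\item\label{fact:resolvent:fejer} For $\lambda\in[0,2]$, we have $\norm{x-\lambda v-z}^2\leq\norm{x-z}^2-\lambda(2-\lambda)\norm v^2$. In particular, $\norm{u-z}\leq\norm{x-z}$ and $\norm v\leq\dist(x,Z)$.
\item\label{fact:resolvent:curve} The curve $\gamma\mapsto\J_{\gamma A}x$ is continuous on $\left]0,\infty\right[$ and converges strongly to $\Pro_Zx$ as $\gamma\to\infty$.
\end{enumerate}
\end{fact}

\begin{fact}{\rm\cite[Chapters~20, 21, and 25]{BC}}\label{fact:maximal}
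The following hold.
\begin{enumerate}
\item\label{fact:maximal:minty} A monotone operator $M$ is maximally monotone if and only if $\Id+M$ is surjective.
\item\label{fact:maximal:rules} Subdifferentials of proper lower semicontinuous convex functions are maximally monotone. Maximal monotonicity is preserved by taking the inverse and by adding a continuous monotone mapping defined on all of $\HH$.
\item\label{fact:maximal:DF} Every monotone operator $M$ with nonempty graph has a maximally monotone extension whose domain lies in the closed convex hull of $\dom M$.
\end{enumerate}
\end{fact}

\subsection{Convergence factors}

Whenever $\lambda\in\left]0,2\right[$ is given, we put $s:=1-\lambda$. For $t\in\RR_+$, the factor in \eqref{eq:rho0} then reads
\[
\rho_0(\lambda,t)=\max\Big\{\frac{|s+t|}{1+t},\sqrt{\frac{s^2+t^2}{1+t^2}}\Big\}.
\]
If $s\leq0$, the maximum is the second term. For every $\lambda$, the function $\rho_0(\lambda,\cdot)$ is strictly increasing.

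\begin{definition}\label{def:factors}
Let $\lambda\in\left]0,2\right[$ and $t\in\RR_+$. If $\lambda\geq1$, set
\[
\sigma(\lambda,t):=\rho_1(\lambda,t):=\rho_0(\lambda,t)\quad\text{and}\quad\rho_2(\lambda,t):=\rho_0\big(\lambda,t+\sqrt{s^2+t^2}\big).
\]
If $\lambda<1$, set, for $j\in\{1,2\}$,
\begin{align}
\sigma(\lambda,t)&:=\sup_{0\leq b<1}\frac{t+sb}{\sqrt{1+t^2/(1-b^2)}},\label{eq:sigma}\\
\rho_j(\lambda,t)&:=\max\Big\{\frac{r}{\sqrt{r^2+2\lambda br+\lambda^2}}~:~0\leq b\leq1,\ r=j(t+sb),\ br\geq s\Big\}.\label{eq:rhoj}
\end{align}
\end{definition}

\begin{lemma}\label{lem:factors}
Let $j\in\{1,2\}$.
\begin{enumerate}
\item\label{lem:factors:closed} Suppose that $\lambda<1$. Put $r^-:=\frac12\big(jt+\sqrt{j^2t^2+4js^2}\big)$ and $r^+:=j(t+s)$. Let $r_*$ be the point of $[r^-,r^+]$ nearest to $s\lambda/t$, with $r_*:=r^+$ if $t=0$. The admissible values of $b$ in \eqref{eq:rhoj} form the interval $[s/r^-,1]$, which has positive length if $t>0$, and
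\begin{equation}\label{eq:closed}
\rho_j(\lambda,t)=\Big(1+\frac{2\lambda}{js}-\frac{t^2}{s^2}+\Big(\frac{\lambda}{r_*}-\frac ts\Big)^2\Big)^{-\frac12}.
\end{equation}
\item\label{lem:factors:cont} The functions $\rho_0,\rho_1,\rho_2$ are continuous on $\left]0,2\right[\times\RR_+$ and take values in $\left[0,1\right[$.
\item\label{lem:factors:compare} If $t>0$, then $\rho_0\leq\rho_1<\rho_2$ at $(\lambda,t)$. The first inequality is an equality if and only if $\lambda\geq1$ or $t(t+s)\leq s\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{lem:factors:closed}: Substitute $b=(r/j-t)/s$. The constraint $br\geq s$ becomes $r^2-jtr-js^2\geq0$, that is, $r\geq r^-$, and the constraint $b\leq1$ becomes $r\leq r^+$. At $b=1$ we have $br\geq s$, with strict inequality if $t>0$. The reciprocal of the squared objective is $1+2\lambda b/r+\lambda^2/r^2$. This equals the expression in the outer parentheses of \eqref{eq:closed}, with $r$ in place of $r_*$. Hence $r_*$ is the unique optimal value of $r$.

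\ref{lem:factors:cont}: The range is clear, and so is the continuity of $\rho_0$ and that of $\rho_j$ on $\{\lambda\geq1\}$. On $\{\lambda<1\}$ we maximize a continuous function over an interval with continuous endpoints. Finally, let $s\downarrow0$ and $t\to t_0$. Then $r\to jt_0$ uniformly in $b$, and $s/r^-\to0$ if $t_0>0$. Whether or not $t_0=0$, the maximum therefore tends to $jt_0/\sqrt{1+j^2t_0^2}=\rho_j(1,t_0)$.

\ref{lem:factors:compare}: The case $\lambda\geq1$ is immediate, so let $\lambda<1$. Every $b$ that is admissible for $j=1$ is admissible for $j=2$, and the objective is strictly increasing in $r$ for fixed $b$. Thus $\rho_1<\rho_2$. Now let $j=1$. At $r=r^+$ the objective equals $(s+t)/(1+t)$. At $r=r^-$ its square equals $r^2/(r^2+1-s^2)$, which exceeds $(s^2+t^2)/(1+t^2)$ because $r^2=tr+s^2>t^2+s^2$. Hence $\rho_1\geq\rho_0$, with equality exactly when $r_*=r^+$, that is, when $s\lambda/t\geq t+s$.
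\end{proof}

\subsection{An inequality for three vectors}

In the application of the next lemma, the origin is the limit of the iterates, $u$ is the value of the resolvent at $x$, and $p$ is the projection of $u$ onto $Z$.

\begin{lemma}\label{lem:vectors}
Let $\lambda\in\left]0,2\right[$, let $t\in\RR_+$, and let $u,v,p$ be vectors in a real Hilbert space such that
\begin{equation}\label{eq:vectors}
\norm v=1,\quad\innp{u,v}\geq0,\quad\innp{u-p,v}\geq0,\quad\norm{u-p}\leq t.
\end{equation}
Put $x:=u+v$ and $y:=u+sv$, and consider the conditions
\[
({\rm C}_0)\ \ \innp{p,v}=\innp{p,y}=0;\qquad
({\rm C}_1)\ \ \innp{p,v}\leq0\text{ and }\innp{p,y}\leq0;\qquad
({\rm C}_2)\ \ \norm p\leq\norm{y-p}.
\]
For $j\in\{0,1,2\}$, condition $({\rm C}_j)$ implies $\norm y\leq\rho_j(\lambda,t)\norm x$.
\end{lemma}

\begin{proof}
With $m:=\innp{u,v}\in[0,\norm u]$, we have
\[
\frac{\norm y^2}{\norm x^2}=\frac{\norm u^2+2sm+s^2}{\norm u^2+2m+1}.
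\]
The right-hand side is a monotone function of $m$. Evaluating it at $m=0$ and $m=\norm u$ gives the inequality of Gu and Yang \cite{GuYang},
\begin{equation}\label{eq:GY}
\norm y\leq\rho_0(\lambda,\norm u)\norm x.
\end{equation}

Suppose that $({\rm C}_0)$ holds, or that $({\rm C}_1)$ holds and $s\leq0$. Then $\innp{p,u}=\innp{p,y}-s\innp{p,v}\leq0$, so $\norm u\leq\norm{u-p}\leq t$. If $({\rm C}_2)$ holds and $s\leq0$, then
\[
\norm u\leq t+\norm p\leq t+\norm{u-p+sv}\leq t+\sqrt{t^2+s^2}.
\]
In each of these cases the claim follows from \eqref{eq:GY}.

It remains to treat $s>0$ and $j\in\{1,2\}$. Since $\innp{y,v}\geq s$, we may write $r:=\norm y>0$ and $\innp{y,v}=br$, where $0<b\leq1$ and $br\geq s$. Condition $({\rm C}_j)$ gives $\innp{p,y}\leq(1-1/j)r^2$. Therefore
\[
tr\geq\innp{u-p,y}=r^2-sbr-\innp{p,y}\geq r^2/j-sbr,
\]
that is, $r\leq j(t+sb)$. Since $x=y+\lambda v$, we have $\norm y/\norm x=r/\sqrt{r^2+2\lambda br+\lambda^2}$. Raising $r$ to $j(t+sb)$ does not decrease this quotient and preserves $br\geq s$. So the quotient is at most $\rho_j(\lambda,t)$.
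\end{proof}

\section{Metrical Subregularity}\label{sec:subreg}

\begin{definition}
The operator $A$ is \emph{metrically subregular} at $\bar x\in Z$ for $0$ if there are $\kappa>0$ and $\delta>0$ such that
\begin{equation}\label{eq:subreg}
(\forall x\in B[\bar x;\delta])\quad\dist(x,Z)\leq\kappa\dist(0,Ax).
\end{equation}
For $t>0$, we denote by $\MM_t(\HH)$ the class of maximally monotone operators on $\HH$ that have a zero and satisfy this inequality on all of $\HH$ with $\kappa=t$.
\end{definition}

By Fact~\ref{fact:resolvent}\ref{fact:resolvent:mono}, condition \eqref{eq:subreg} implies
\begin{equation}\label{eq:subregJ}
\J_{\gamma A}x\in B[\bar x;\delta]\quad\Rightarrow\quad\dist(\J_{\gamma A}x,Z)\leq\frac\kappa\gamma\norm{x-\J_{\gamma A}x}.
\end{equation}

\begin{theorem}\label{thm:distance}
Suppose that \eqref{eq:subreg} holds. Let $\lambda\in\left]0,2\right[$, $\gamma>0$, and $x\in\HH$ with $\J_{\gamma A}x\in B[\bar x;\delta]$. Then $y:=(1-\lambda)x+\lambda\J_{\gamma A}x$ satisfies
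\[
\dist(y,Z)\leq\sigma(\lambda,\kappa/\gamma)\dist(x,Z).
\]
\end{theorem}

\begin{proof}
Put $t:=\kappa/\gamma$, $u:=\J_{\gamma A}x$, and $v:=x-u$, so that $y=u+sv$. If $v=0$, then $y=x\in Z$. Otherwise we dilate $Z$, $u$, and $v$ by a common factor so that $\norm v=1$. We then know that $\dist(u,Z)\leq t$ and that $\innp{u-z,v}\geq0$ for all $z\in Z$.

If $s\leq0$, then $\dist^2(y,Z)\leq\dist^2(u,Z)+s^2$ and $\dist^2(x,Z)\geq\dist^2(u,Z)+1$, and the claim follows.

Let $s>0$. Since $\innp{y-z,v}\geq s$ for all $z\in Z$, we have $D:=\dist(y,Z)>0$, and the unit vector $n:=(y-\Pro_Zy)/D$ satisfies $b:=\innp{n,v}\in\left]0,1\right]$. By convexity, $\innp{y-z,n}\geq D$ for all $z\in Z$. Taking $z=\Pro_Zu$ and $z=\Pro_Zx$, and writing $a:=x-\Pro_Zx$, we obtain
\[
D\leq D_0:=t+sb,\qquad\innp{a,n}\geq D+\lambda b,\qquad\innp{a,v}\geq1.
\]
Let $b_0\in\left]0,1\right[$ be the solution of $1-b_0^2=tb_0$.

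\emph{Case 1:} $b\leq b_0$. Put $\beta:=t/(1-b^2)$ and $g:=(1-\beta b)v+\beta n$. Then $\beta b\leq1$ and $\norm g^2=1+\beta t$. Hence
\[
\norm a\norm g\geq\innp{a,g}\geq(1-\beta sb)+\beta D\geq\frac D{D_0}\big(1-\beta sb+\beta D_0\big)=\frac D{D_0}\norm g^2.
\]
Thus $D/\norm a\leq D_0/\norm g$, which is the quotient in \eqref{eq:sigma}.

\emph{Case 2:} $b>b_0$. Then
\[
\frac D{\norm a}\leq\frac D{D+\lambda b}\leq\frac{t+sb}{t+b}\leq\frac{t+sb_0}{t+b_0}.
\]
Since $b_0(t+b_0)=1$, we have $1+t^2/(1-b_0^2)=(t+b_0)^2$. So the last term is the quotient in \eqref{eq:sigma} at $b_0$.
\end{proof}

\begin{remark}
For $\lambda=1$, Theorem~\ref{thm:distance} is the known estimate of \cite{Luque,Leventhal}, and the case $\lambda>1$ is an easy variant of it. For general $\lambda$, the factor obtained in \cite[Theorem~3.1]{ShenPan} and \cite[Theorem~3.4]{Ouyang} is $\big(1-\lambda(2-\lambda)/(1+t)^2\big)^{1/2}$. Since $\sigma$ is attained (Theorem~\ref{thm:optimal}), it never exceeds that factor. At $(\lambda,t)=(\frac12,1)$ the earlier factor is about $0.901$, whereas
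\[
\rho_0\approx0.791,\qquad\rho_1\approx0.813,\qquad\sigma\approx0.818,\qquad\rho_2\approx0.932.
\]
\end{remark}

Our examples in $\ell^2$ are assembled from the following planar operators.

\begin{lemma}\label{lem:planar}
Let $u,q,z\in\CC$ satisfy
\[
\re u\geq0,\quad\im u>0,\qquad\re q\leq0,\quad\im q\leq0,\qquad\re z\leq\re u,\quad\im z<0,
\]
and set $S:=\conv\{0,q,z\}$. Then there is $A_0\in\MM_{|u|}(\CC)$ such that $\zer A_0=S$, $1\in A_0u$, and $(1-\lambda)\Id+\lambda\J_{\gamma A_0}$ is surjective for all $\lambda,\gamma>0$. If $\re z\leq0$, one can take $A_0=(\Nor_S^{-1}+u\Id)^{-1}$.
\end{lemma}

\begin{proof}
Put $\alpha:=\max\{\re z,0\}$ and $\zeta:=u-\alpha$. Then $\re\zeta\geq0$, $\im\zeta>0$, and $|\zeta|\leq|u|$. We first construct a maximally monotone operator $G$ with bounded range such that
\begin{equation}\label{eq:G}
G(0)=S,\qquad\alpha\in G(1),\qquad(\forall(w,g)\in\gra G)\quad\dist(g+\zeta w,S)\leq|u||w|.
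\end{equation}
If $\alpha=0$, then $G:=\Nor_S^{-1}$ has these properties.

Let $\alpha>0$. Write $z=\alpha-\ii h$ with $h>0$, and set $\Delta:=\conv\{0,z,\alpha\}$. Both $S$ and $\Delta$ lie in the quadrant $\{a:\re a\leq\alpha,\ \im a\leq0\}$. The functional $\innp{\ii z,\cdot}$ is nonpositive on $S$ and nonnegative on $\Delta$, and its kernel meets the quadrant in the common segment $[0,z]$. Hence $S\cup\Delta$ is convex.

Define $La:=-\ii(a-z)/h$. This affine mapping is monotone and satisfies $\innp{La,a-z}=0$. Moreover, $L(\Delta)=\conv\{\ii z/h,0,1\}\subseteq\Nor_Sz$. So $\innp{La,a-p}=\innp{La,z-p}\geq0$ for all $a\in\Delta$ and $p\in S$, and the set
\[
(S\times\{0\})\cup\{(a,La):a\in\Delta\}
\]
is monotone. By Fact~\ref{fact:maximal}\ref{fact:maximal:DF}, it has a maximally monotone extension with domain $S\cup\Delta$. Let $G$ be the inverse of that extension. Then $S\subseteq G(0)$ and $\alpha\in G(1)$.

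Let $g\in G(w)$. If $g\in S$, the inequality in \eqref{eq:G} is clear. Suppose that $g\in\Delta\smallsetminus S$. Test monotonicity against $(a,La)$ with $a=g+\tau(a'-g)$ and $a'\in\Delta$, divide by $\tau$, and let $\tau\downarrow0$. This gives $w-Lg\in\Nor_\Delta g\subseteq\RR_++\ii\RR_+$. Consequently,
\[
\re w\geq\vartheta:=1+\frac{\im g}h\in\left]0,1\right]\quad\text{and}\quad\im w\geq\frac{\alpha-\re g}h\geq0.
\]
In particular $w\neq0$, which proves $G(0)=S$. The number $\nu:=g-(1-\vartheta)z$ is real and $0\leq\nu\leq\vartheta\alpha\leq\alpha|w|$. Also $\re(\zeta w)\leq|w|\re\zeta$. Since $(1-\vartheta)z\in S$, we get
\[
\dist^2(g+\zeta w,S)\leq|\nu+\zeta w|^2\leq\big(\alpha^2+2\alpha\re\zeta+|\zeta|^2\big)|w|^2=|u|^2|w|^2.
\]
Thus \eqref{eq:G} holds.

Now set $A_0:=(G+\zeta\Id)^{-1}$. By Fact~\ref{fact:maximal}\ref{fact:maximal:rules} and \eqref{eq:G}, we have $A_0\in\MM_{|u|}(\CC)$, $\zer A_0=S$, and $1\in A_0u$. Let $T:=(1-\lambda)\Id+\lambda\J_{\gamma A_0}$. Every $x\in\CC$ can be written as $x=g+\zeta w+\gamma w$ with $g\in G(w)$, and then
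\[
Tx=x-\lambda\gamma w=\Big(1-\frac{\lambda\gamma}{\gamma+\zeta}\Big)x+\frac{\lambda\gamma}{\gamma+\zeta}\,g.
\]
So $T=\mu\Id+E$, where $E$ is bounded and continuous, and where $\mu\neq0$ because $\mu\notin\RR$. For each $y\in\CC$, Brouwer's theorem provides a fixed point of $x\mapsto(y-Ex)/\mu$. Hence $T$ is surjective.
\end{proof}

It is asked in \cite[Question~3.8]{Ouyang} whether metrical subregularity at a unique zero implies that $A^{-1}$ is Lipschitz continuous at $0$ in the sense of \cite{Rock76}. The converse is \cite[Fact~3.7]{Ouyang}. The next result shows that the two assumptions coincide, so that subregularity is more general only when the solution is not unique.

\begin{proposition}\label{prop:question}
Suppose that $Z=\{\bar x\}$ and that \eqref{eq:subreg} holds. Then $\norm{x-\bar x}\leq\kappa\norm w$ whenever $w\in Ax$ and $\norm w<\delta/\kappa$.
\end{proposition}

\begin{proof}
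By \eqref{eq:subreg}, it suffices to rule out $\norm{x-\bar x}>\delta$. Since $x=\J_{\gamma A}(x+\gamma w)$, we have $\norm{x-\J_{\gamma A}x}\leq\gamma\norm w$. With Fact~\ref{fact:resolvent}\ref{fact:resolvent:curve}, this shows that $\J_{\gamma A}x$ moves continuously from $x$ to $\bar x$ as $\gamma$ runs through $\left]0,\infty\right[$. If $\norm{x-\bar x}>\delta$, then $\norm{\J_{\gamma A}x-\bar x}=\delta$ for some $\gamma$. Now \eqref{eq:subregJ} gives $\delta\leq\kappa\norm w<\delta$, a contradiction.
\end{proof}

\section{Generalized Proximal Point Algorithms}\label{sec:GPPA}

In Sections~\ref{sec:aux} and~\ref{sec:linear}, the sequence $(x_k)_{k\in\NN}$ is generated by \eqref{eq:GPPA} and $A$ satisfies \eqref{eq:subreg}. As in \cite[Theorem~5.6]{Ouyang}, we assume that, for some $(\varepsilon_k)_{k\in\NN}$ in $\RR_+$,
\begin{equation}\label{eq:standing}
\begin{gathered}
\liminf_{k\to\infty}c_k>0,\qquad0<\liminf_{k\to\infty}\lambda_k\leq\limsup_{k\to\infty}\lambda_k<2,\\
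(\forall k\in\NN)\quad\norm{e_k}\leq\varepsilon_k\norm{x_k-x_{k+1}},\qquad\eta_k\varepsilon_k\to0.
\end{gathered}
\end{equation}
We abbreviate
\[
t_k:=\kappa/c_k,\quad u_k:=\J_{c_kA}x_k,\quad v_k:=x_k-u_k,\quad y_k:=x_k-\lambda_kv_k,\quad d_k:=\dist(x_k,Z),\quad\xi_k:=4\eta_k\varepsilon_k.
\]
The pairs $(\lambda_k,t_k)$ lie in a compact subset of $\left]0,2\right[\times\RR_+$.

\subsection{Auxiliary results}\label{sec:aux}

We first localize the iteration, using the coarse contraction estimate of \cite{ShenPan,Ouyang}.

\begin{proposition}\label{prop:local}
There are $K\in\NN$, $\delta_0>0$, and $C>0$, depending only on $\kappa$, $\delta$, and $(\lambda_k,c_k,\xi_k)_{k\in\NN}$, with the following properties.
\begin{enumerate}
\item\label{prop:local:conv} Suppose that
\begin{equation}\label{eq:entry}
\norm{x_{k_0}-\bar x}\leq\delta_0\quad\text{for some }k_0\geq K.
\end{equation}
Then $(x_k)_{k\in\NN}$ converges strongly to a point $\hat x\in Z$. For all $k\geq k_0$, we have $u_k\in B[\bar x;\delta]$ and
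\begin{equation}\label{eq:tails}
\norm{x_{k+1}-y_k}\leq\xi_k\norm{v_k},\qquad\sum_{l\geq k}\norm{v_l}\leq C\norm{v_k},\qquad\norm{x_k-\hat x}\leq3C\norm{v_k}.
\end{equation}
\item\label{prop:local:entry} If $\bar x$ is a strong cluster point of $(x_k)_{k\in\NN}$, or if $\J_{c_kA}x_k\to\bar x$, then \eqref{eq:entry} holds and $\hat x=\bar x$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\bar t:=\sup_kt_k$. Choose $\mu<1$ and $K\in\NN$ such that
\[
(\forall k\geq K)\quad\Big(1-\frac{\lambda_k(2-\lambda_k)}{(1+\bar t)^2}\Big)^{\frac12}+\xi_k\leq\mu.
\]
Set $\delta_0:=\delta/\big(1+3/(1-\mu)\big)$ and $C:=(1+\bar t)/(1-\mu)$. For $k\geq K$ we have $\xi_k\leq1$ and
\[
\norm{x_{k+1}-y_k}\leq\eta_k\varepsilon_k\big(2\norm{v_k}+\norm{x_{k+1}-y_k}\big).
\]
This yields the first inequality in \eqref{eq:tails}, and then $\norm{x_{k+1}-x_k}\leq3\norm{v_k}\leq3d_k$, for all $k\geq K$.

\ref{prop:local:conv}: Suppose that $k\geq K$ and $x_k\in B[\bar x;\delta]$. Then $u_k\in B[\bar x;\delta]$, and \eqref{eq:subregJ} gives $d_k\leq(1+\bar t)\norm{v_k}$. Fact~\ref{fact:resolvent}\ref{fact:resolvent:fejer} with $z=\Pro_Zx_k$ now shows that $d_{k+1}\leq\mu d_k$. By induction, for all $k\geq k_0$,
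\[
d_k\leq\mu^{k-k_0}\delta_0\quad\text{and}\quad\norm{x_k-\bar x}\leq\delta_0+3\sum_{l=k_0}^{k-1}d_l\leq\delta.
\]
It follows that $\sum_{l\geq k}\norm{v_l}\leq d_k/(1-\mu)\leq C\norm{v_k}$. So $(x_k)_{k\in\NN}$ is a Cauchy sequence whose limit satisfies the last inequality in \eqref{eq:tails}. The limit lies in $Z$ because $d_k\to0$.

\ref{prop:local:entry}: The first case is clear. In the second, $\norm{v_k}\leq\norm{x_k-\bar x}$ gives
\[
(\forall k\geq K)\quad\norm{x_{k+1}-\bar x}\leq\big(|1-\lambda_k|+\xi_k\big)\norm{x_k-\bar x}+2\norm{u_k-\bar x}.
\]
As $\limsup_k(|1-\lambda_k|+\xi_k)<1$, we conclude that $x_k\to\bar x$.
\end{proof}

\subsection{Linear convergence without uniqueness}\label{sec:linear}

Under \eqref{eq:entry}, if $x_k\in Z$ for some $k\geq k_0$, then the sequence is constant from that index on, by \eqref{eq:tails}. Otherwise we define, for $k\geq k_0$,
\[
Q_k:=\frac{\norm{x_{k+1}-\hat x}}{\norm{x_k-\hat x}}.
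\]
We call $Z$ \emph{conical at $\hat x$} if $Z-\hat x$ coincides with a cone in a neighborhood of $0$. A polyhedral set is conical at each of its points.

\begin{theorem}\label{thm:main}
Suppose that \eqref{eq:subreg}, \eqref{eq:standing}, and \eqref{eq:entry} hold and that $(x_k)_{k\in\NN}$ is not eventually constant. Let $\hat x\in Z$ be its limit.
\begin{enumerate}
\item\label{thm:main:dist} For all $k\geq k_0$, we have $\dist(x_{k+1},Z)\leq\big(\sigma(\lambda_k,\kappa/c_k)+4\eta_k\varepsilon_k\big)\dist(x_k,Z)$.
\item\label{thm:main:2} The sequence converges $Q$-linearly to $\hat x$, and $Q_k\leq\rho_2(\lambda_k,\kappa/c_k)+o(1)$.
\item\label{thm:main:1} If $Z$ lies in a finite-dimensional affine subspace or is conical at $\hat x$, then $Q_k\leq\rho_1(\lambda_k,\kappa/c_k)+o(1)$.
\item\label{thm:main:0} If $Z$ coincides with an affine subspace near $\hat x$, then $Q_k\leq\rho_0(\lambda_k,\kappa/c_k)+o(1)$.
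\end{enumerate}
\end{theorem}

\begin{proof}
\ref{thm:main:dist}: Combine Theorem~\ref{thm:distance} with $\norm{x_{k+1}-y_k}\leq\xi_k\norm{v_k}\leq\xi_kd_k$.

For the other assertions, translate so that $\hat x=0$. Let $j=2$, $1$, or $0$ in \ref{thm:main:2}, \ref{thm:main:1}, or \ref{thm:main:0}, respectively. Suppose, for a contradiction, that $Q_k\geq\rho_j(\lambda_k,t_k)+\epsilon$ along a subsequence, for some $\epsilon>0$.

Put $p_k:=\Pro_Zu_k$. For $k\geq k_0$, we have $v_k\neq0$ and $\norm{p_k}\leq\norm{u_k}\leq\norm{x_k}\leq3C\norm{v_k}$. So the Gram matrices of the triples $(u_k,v_k,p_k)/\norm{v_k}$ are bounded. Along a further subsequence they converge to the Gram matrix of some triple $(u,v,p)$ in $\RR^3$, and $(\lambda_k,t_k)\to(\lambda,t)\in\left]0,2\right[\times\RR_+$. By Fact~\ref{fact:resolvent}\ref{fact:resolvent:mono} and \eqref{eq:subregJ}, this triple satisfies \eqref{eq:vectors}. With $x$ and $y$ as in Lemma~\ref{lem:vectors}, we have $\norm x\geq1$, and \eqref{eq:tails} gives $Q_k\to\norm y/\norm x$ along the subsequence. By the continuity of $\rho_j$,
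\[
\norm y/\norm x\geq\rho_j(\lambda,t)+\epsilon.
\]
This contradicts Lemma~\ref{lem:vectors} once $({\rm C}_j)$ is verified, which we now do in each case.

\ref{thm:main:2}: For $z\in Z$ and $l\geq k_0$, we have $\norm{x_{l+1}-z}\leq\norm{y_l-z}+\xi_l\norm{v_l}$ and $\norm{y_l-z}\leq\norm{x_l-z}$. Fix $k$, take $z=p_k$, and chain these inequalities over $l\geq k$. Since $x_l\to0$,
\[
\norm{p_k}\leq\norm{y_k-p_k}+\sum_{l\geq k}\xi_l\norm{v_l}\leq\norm{y_k-p_k}+C\norm{v_k}\sup_{l\geq k}\xi_l.
\]
Dividing by $\norm{v_k}$ and passing to the limit yields $({\rm C}_2)$. This proves the bound on $Q_k$. By Lemma~\ref{lem:factors}\ref{lem:factors:cont} and compactness, $\sup_k\rho_2(\lambda_k,t_k)<1$, so the convergence is $Q$-linear.

\ref{thm:main:1}: Let $E:=\{z/\norm z:z\in Z\smallsetminus\{0\}\}$ and $\omega_k:=\sup_{h\in E\cup\{0\}}\innp{v_k,h}/\norm{v_k}$. We claim that $\omega_k\to0$. By Fact~\ref{fact:resolvent}\ref{fact:resolvent:mono},
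\begin{equation}\label{eq:direction}
(\forall z\in Z\smallsetminus\{0\})\quad\Big\langle\frac{v_k}{\norm{v_k}},\frac z{\norm z}\Big\rangle\leq\frac{\norm{u_k}}{\norm z}\to0.
\end{equation}
If the convex set $Z$ is conical at $0$, then $\tau E\subseteq Z$ for some $\tau>0$, so $\omega_k\leq\norm{u_k}/\tau$. If $Z$ is finite-dimensional, then $E$ contains a finite $\tau$-net of itself for each $\tau>0$. Applying \eqref{eq:direction} to the points of the net gives $\limsup_k\omega_k\leq\tau$. The claim follows in both cases.

Since $x_l\to0$, we have
\[
y_k=\sum_{l>k}\lambda_lv_l+\sum_{l\geq k}(y_l-x_{l+1}).
\]
Together with \eqref{eq:tails}, this shows that, for all $z\in Z$ and $k\geq k_0$,
\begin{equation}\label{eq:normal}
\innp{v_k,z}\leq\omega_k\norm{v_k}\norm z\quad\text{and}\quad\innp{y_k,z}\leq C\norm{v_k}\norm z\sup_{l\geq k}(2\omega_l+\xi_l).
\end{equation}
Take $z=p_k$, divide by $\norm{v_k}^2$, and pass to the limit to obtain $({\rm C}_1)$.

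\ref{thm:main:0}: Here $Z$ is conical at $0$, and $-p_k\in Z$ for all large $k$. Applying \eqref{eq:normal} to $z=\pm p_k$ gives $({\rm C}_0)$.
\end{proof}

\begin{remark}
We compare Theorem~\ref{thm:main} with earlier results.
\begin{enumerate}
\item By Proposition~\ref{prop:local}\ref{prop:local:entry}, our hypotheses follow from those of \cite[Theorem~5.6]{Ouyang}, where $\J_{c_kA}x_k\to\bar x$ is assumed. The estimate \eqref{eq:rho0} is the case $Z=\{\bar x\}$ of Theorem~\ref{thm:main}\ref{thm:main:0}. For general $Z$, the one-step inequality in \cite[Theorem~5.6]{Ouyang} measures distances to the point $\Pro_Z(\J_{c_kA}x_k)$, which changes with $k$. Theorem~\ref{thm:optimal} below shows that its factor $\rho_0$ does not, in general, carry over to $Q_k$ or to $d_{k+1}/d_k$.
\item For $\lambda_k\equiv1$ and finite-dimensional $\HH$, Theorem~\ref{thm:main}\ref{thm:main:1} gives Rockafellar's factor $\kappa/\sqrt{\kappa^2+c_k^2}$ \cite{Rock21,Rock23}. Those papers also treat local monotonicity and variable metrics, which we do not; see \cite{LRS} for semidefinite proximal terms. The idea behind \eqref{eq:normal}, that the iterates approach $Z$ along normal directions, is Rockafellar's. It was developed for Fej\'er monotone sequences in \cite{BKW}. Under-relaxation adds a new effect: $x_k-\hat x$ is asymptotically normal to $Z$ at $\hat x$, but $u_k-\hat x$ need not be. This is why $\rho_1$ can exceed $\rho_0$.
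\item Condition $({\rm C}_2)$ is the inequality behind the standard bound $\norm{x_k-\hat x}\leq2\dist(x_k,Z)$ for Fej\'er monotone sequences \cite[Chapter~5]{BC}. For exact iterations, that bound and Fact~\ref{fact:resolvent}\ref{fact:resolvent:fejer} already give some $Q$-linear factor. Theorem~\ref{thm:main}\ref{thm:main:2} gives the best one.
\end{enumerate}
\end{remark}

\subsection{Optimality of the factors}

Fix $\lambda\in\left]0,2\right[$ and $t>0$. A \emph{periodic run} in $\HH$ is a sequence generated by \eqref{eq:GPPA} such that:
\begin{itemize}
\item $A\in\MM_t(\HH)$ and $e_k\equiv0$;
\item $(\lambda_k,c_k)_{k\in\NN}$ has some period $m\geq1$, and $(\lambda_0,c_0)=(\lambda,1)$;
\item $x_k\to\hat x\in Z$, and no $x_k$ lies in $Z$.
\end{itemize}
Such a run satisfies the hypotheses of Theorem~\ref{thm:main} with $\kappa=t$ and $\bar x=\hat x$, and $(\lambda_k,t_k)=(\lambda,t)$ for all $k\in m\NN$.

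The next lemma turns a finite planar orbit into a periodic run.

\begin{lemma}\label{lem:sum}
Let $A_0\in\MM_t(\CC)$ with $0\in S:=\zer A_0$. Let $(\lambda_k,c_k)_{k\in\NN}$ be $m$-periodic with $(\lambda_0,c_0)=(\lambda,1)$, and suppose that each $T_k:=(1-\lambda_k)\Id+\lambda_k\J_{c_kA_0}$ is surjective. Let $x\in\CC\smallsetminus S$ and $y:=T_0x$, and suppose that $z':=T_{m-1}\cdots T_0x\in S$. Then there is a periodic run in $\ell^2$ with these coefficients such that
\[
\lim_{j\to\infty}Q_{jm}=\frac{|y-z'|}{|x-z'|}\quad\text{and}\quad\lim_{j\to\infty}\frac{d_{jm+1}}{d_{jm}}=\frac{\dist(y,S)}{\dist(x,S)}.
\]
\end{lemma}

\begin{proof}
By surjectivity, for each $j\in\NN$ there is a sequence $(a_{j,k})_{k\in\NN}$ with $a_{j,k+1}=T_ka_{j,k}$ and $a_{j,jm}=x$. It equals $z'$ for $k\geq(j+1)m$. Put $M_j:=1+\max_k|a_{j,k}|$, $\epsilon_0:=1$, and $\epsilon_j:=2^{-j}\epsilon_{j-1}/M_j$ for $j\geq1$. Then
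\begin{equation}\label{eq:scales}
(\forall j\in\NN)\quad\sum_{l>j}\epsilon_lM_l\leq2^{-j}\epsilon_j.
\end{equation}
Let $\gra A$ consist of all $(a,w)\in\ell^2\times\ell^2$ with $(a_j,w_j)\in\epsilon_j\gra A_0$ for every $j$. Then $A$ is monotone. Its resolvents act coordinatewise by $a_j\mapsto\epsilon_j\J_{\gamma A_0}(a_j/\epsilon_j)$. These mappings do not increase the modulus, so the resolvents are defined on all of $\ell^2$, and $A$ is maximally monotone. We have $Z=\ell^2\cap\prod_j\epsilon_jS$ and $\dist^2(a,Z)=\sum_j\dist^2(a_j,\epsilon_jS)$. Hence $A\in\MM_t(\ell^2)$.

The points $x_k:=(\epsilon_ja_{j,k})_{j\in\NN}$ satisfy \eqref{eq:GPPA} without errors. By \eqref{eq:scales}, they converge to $\hat x:=(\epsilon_jz')_{j\in\NN}\in Z$. At the times $jm$ and $jm+1$, the coordinates of index less than $j$ have reached their limits, the coordinate of index $j$ equals $\epsilon_jx$ and $\epsilon_jy$, respectively, and the remaining coordinates have total norm at most $2^{-j}\epsilon_j$. The last bound also holds for $\hat x$. This gives both limits. Finally, $x_{jm}\notin Z$ for every $j$, so no $x_k$ lies in $Z$.
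\end{proof}

\begin{theorem}\label{thm:optimal}
Let $\lambda\in\left]0,2\right[$ and $t>0$.
\begin{enumerate}
\item\label{thm:optimal:sigma} For some operator in $\MM_t(\RR^2)$ and some $x\notin Z$, equality holds in Theorem~\ref{thm:distance} with $\kappa=t$ and $\gamma=1$. Moreover, some periodic run in $\ell^2$ has $\lim_jd_{jm+1}/d_{jm}=\sigma(\lambda,t)$.
\item\label{thm:optimal:2} For every $\rho<\rho_2(\lambda,t)$, some periodic run in $\ell^2$ has $\lim_jQ_{jm}>\rho$.
\item\label{thm:optimal:1} For every $\rho<\rho_1(\lambda,t)$, some periodic run in $\RR^2$, with $Z$ a polyhedral cone, has $\lim_jQ_{jm}>\rho$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\lambda\geq1$, then \ref{thm:optimal:sigma} and \ref{thm:optimal:1} follow from the rotation example of \cite{TaoYuan,GuYang}. Indeed, for $A=(\ii t)^{-1}\Id$ on $\CC$ or on $\ell^2$, every step with coefficients $(\lambda,1)$ is multiplication by $(s+\ii t)/(1+\ii t)$.

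In all remaining cases we choose a point $u$ and put $x:=u+1$ and $y:=u+s$. Whenever $A_0$ and $S$ come from Lemma~\ref{lem:planar}, we have $x\notin S$ and $\J_{A_0}x=u$, so a step with coefficients $(\lambda,1)$ maps $x$ to $y$. We write $R_\mu:=(1-\mu)\Id+\mu\Pro_S$. By Fact~\ref{fact:resolvent}\ref{fact:resolvent:curve}, a step with coefficients $(\mu,\gamma)$ converges pointwise to $R_\mu$ as $\gamma\to\infty$. These steps have a common Lipschitz constant, so their compositions converge as well.

\ref{thm:optimal:sigma}: Let $\lambda<1$. The quotient in \eqref{eq:sigma} has positive derivative at $b=0$ and tends to $0$ as $b\to1$. So it has a maximizer $b=\cos\phi$ with $0<\phi<\pi/2$. Put $n:=e^{\ii\phi}$ and $D:=t+sb$. Apply Lemma~\ref{lem:planar} with
\[
u:=tn,\qquad z:=u-\frac{\ii t}{\sin\phi},\qquad q:=-\ii L,
\]
where $L>0$ will be chosen below. Since $\innp{n,z}=0$ and $\innp{n,q}<0$, we have $\dist(y,S)\geq\innp{n,y}=D$. Also $\dist(x,S)\leq|x-z|=\sqrt{1+t^2/(1-b^2)}$. By Theorem~\ref{thm:distance}, both inequalities are equalities. This proves the first assertion.

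It also follows that $\Pro_Sy=y-Dn\in[0,z]$. This point is nonzero and does not depend on $L$. For $\lambda_1>1$ close to $1$, the point $R_{\lambda_1}y=y-\lambda_1Dn$ therefore lies in the half-strip
\[
\{a\in\CC:0<\re a<\re z,\ \innp{n,a}<0\}.
\]
Hence it lies in the interior of $S$ when $L$ is large. Choose $c_1$ so large that the step with coefficients $(\lambda_1,c_1)$ maps $y$ into $S$, and apply Lemma~\ref{lem:sum} with $m=2$.

\ref{thm:optimal:2}: \emph{Case 1:} $\lambda\geq1$. Apply Lemma~\ref{lem:planar} with $u:=\ii t$, $q:=0$, and $z:=-\ii\sqrt{s^2+t^2}$, taking $A_0=(\Nor_S^{-1}+\ii t\Id)^{-1}$. If $\re a\leq0$, then $a/(\ii t)\in\Nor_S0$, and so $a/(\ii t)\in A_0a$. Consequently, for $0<\psi<\pi/2$ and $\gamma=t\tan\psi$,
\[
\J_{\gamma A_0}a=(\cos\psi)e^{\ii\psi}a\quad\text{whenever }\re(e^{\ii\psi}a)\leq0.
\]
The point $y=s+\ii t$ has modulus $|z|$ and argument $\vartheta\in\left[\pi/2,\pi\right[$. For an integer $M\geq3$, put $\psi:=(3\pi/2-\vartheta)/M$. Then $M$ steps with coefficients $(1,t\tan\psi)$ map $y$ to $z':=(\cos\psi)^Mz\in S$. As $M\to\infty$, we have $z'\to z$, while $|y-z|/|x-z|=\rho_2(\lambda,t)$. Take $M$ large and apply Lemma~\ref{lem:sum} with $m=M+1$.

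\emph{Case 2:} $\lambda<1$. By Lemma~\ref{lem:factors}\ref{lem:factors:closed}, there is an admissible $b=\cos\phi$ in \eqref{eq:rhoj} for $j=2$, with $0<\phi<\pi/2$, whose objective value exceeds $\rho$. Put $n:=e^{\ii\phi}$ and $D:=t+sb$, so that $2Db\geq s$. Set
\[
u:=tn,\qquad q:=-2Dn,\qquad z:=y+q.
\]
Then $\re z=\re u+s-2Db\leq\re u$ and $\im z=(t-2D)\sin\phi<0$, so Lemma~\ref{lem:planar} applies. By the choice of $b$,
\[
\frac{|y-z|}{|x-z|}=\frac{2D}{|2Dn+\lambda|}>\rho.
\]
Put $h:=s\sin\phi$, and note that $0<h\leq2D\cos\phi\sin\phi\leq D$. In the orthonormal basis $(n,\ii n)$,
\[
y=(D,-h),\qquad q=(-2D,0),\qquad z=(-D,-h).
\]
Thus $\innp{y,q}\leq0$ and $\innp{y,z}\leq0$, which gives $\Pro_Sy=0$ and $R_2y=-y$. The same coordinates show that $\Pro_S(-y)=q/2$. For $1<\lambda_2<2$, the point
\[
R_{\lambda_2}R_2y=q/2+(\lambda_2-1)(z-q/2)
\]
lies in the interior of the triangle $S$, and it tends to $z$ as $\lambda_2\to2$. Choose first $\lambda_2$ close to $2$, then $\lambda_1<2$ close to $2$, and then $c_1=c_2$ large. The two corresponding steps map $y$ to a point $z'\in S$ with $|y-z'|/|x-z'|>\rho$. Apply Lemma~\ref{lem:sum} with $m=3$.

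\ref{thm:optimal:1}: Let $\lambda<1$. We construct an operator whose graph is invariant under a dilation. By Lemma~\ref{lem:factors}\ref{lem:factors:closed} and continuity, there are $\tau\in\left]0,t\right[$ and $b=\cos\phi$, with $0<\phi<\pi/2$, such that $r:=\tau+sb$ satisfies
\[
br>s\quad\text{and}\quad\frac r{\sqrt{r^2+2\lambda br+\lambda^2}}>\rho.
\]
Put $n:=e^{\ii\phi}$ and $u:=rn-s$. Then $y=rn$, $|y|/|x|>\rho$, and $\innp{u,n}=\tau$. The argument $\psi$ of $u$ lies in $\left]\phi,\pi/2\right[$. Define
\begin{gather*}
W:=\RR_++\RR_+n,\qquad Z:=\{a:\re a\leq0,\ \innp{a,n}\leq0\},\\
\Delta:=\{\nu e^{\ii\vartheta}:0\leq\nu\leq|u|,\ \psi\leq\vartheta\leq\phi+\pi/2\}.
\end{gather*}
The set $Z$ is the polar cone of $W$, and it contains the ray $\RR_+\ii n$. The function $\dist(\cdot,Z)$ is sublinear.

\emph{Step 1: a bounded monotone mapping.} Write $1/u=2\alpha-\ii\beta$ with $\alpha,\beta>0$, and put $\theta:=\alpha|u|<1$. The operator
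\[
M:=(\alpha-\ii\beta)\Id+\theta\,\partial|\cdot|+\Nor_\Delta
\]
is the sum of $\alpha\Id$ and a maximally monotone operator. Hence $\Phi_0:=M^{-1}:\CC\to\Delta$ is single-valued, continuous, and monotone. It vanishes on $B[0;\theta]$. Moreover, $Mu=1+\RR_+u+\RR_+(-\ii u)$, and both $1$ and $y$ lie in the interior of the cone $\RR_+u+\RR_+(-\ii u)$. Thus $\Phi_0(1)=u$, and $\Phi_0(\mu)=\Phi_0(\mu y)=u$ for all large real $\mu$.

Suppose that $a=\Phi_0(w)\notin Z$. Then $a\notin\RR_+\ii n$, so $\Nor_\Delta a\subseteq\RR_+a+\RR_+(-\ii a)$. Therefore $w=(\alpha'-\ii\beta')a$ with $\alpha'\geq\alpha+\theta/|a|\geq2\alpha$ and $\beta'\geq\beta$. This gives $|w|\geq|a|/|u|$, and hence
\[
\dist(a,Z)\leq\dist(a,\RR_+\ii n)\leq|a|\cos(\psi-\phi)=\tau|a|/|u|\leq\tau|w|.
\]
Choose $L\geq1$ with $\tau':=\tau+1/L<t$, and define
\[
\Phi(w):=\Phi_0(w)+\min\{1,\max\{0,\re w-L\}\}.
\]
The added term is monotone and has modulus at most $|w|/L$. So $\Phi$ is continuous, monotone, and bounded by $|u|+1$, and it satisfies $\dist(\Phi(w),Z)\leq\tau'|w|$ for all $w$. In addition,
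\begin{equation}\label{eq:Phi}
\Phi=0\text{ on }B[0;\theta],\qquad\Phi(1)=u,\qquad\Phi(\mu)=\Phi(\mu y)=x\text{ for all large real }\mu.
\end{equation}

\emph{Step 2: the operator.} For $0<\epsilon<1$, define
\[
F(w):=\sum_{l\in\mathbb Z}\epsilon^l\Phi(\epsilon^{-l}w)\quad\text{and}\quad A:=(F+\Nor_W)^{-1}.
\]
On a bounded set, the terms with sufficiently negative $l$ vanish and the remaining series converges uniformly. So $F$ is continuous and monotone, $A$ is maximally monotone, and $\zer A=F(0)+\Nor_W0=Z$. Since $F(\epsilon w)=\epsilon F(w)$, we have $\epsilon\gra A=\gra A$.

For $w\neq0$, let $l$ be the least integer with $\epsilon^{-l}|w|>\theta$. All terms of smaller index vanish, so
\[
\dist(F(w),Z)\leq\tau'|w|+(|u|+1)\frac{\epsilon^{l+1}}{1-\epsilon}\leq\Big(\tau'+\frac{(|u|+1)\epsilon}{\theta(1-\epsilon)}\Big)|w|.
\]
As $\Nor_Ww\subseteq Z$, it follows that $A\in\MM_t(\CC)$ for all small $\epsilon$.

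\emph{Step 3: the run.} Put $\gamma:=|y|/\theta$ and $h:=\epsilon x/(1-\epsilon)$. For small $\epsilon$, \eqref{eq:Phi} gives $F(1)=u+h$ and $F(y/\gamma)=h$. Since $1$ and $y/\gamma$ belong to $W$, this means that
\[
\J_A(x+h)=u+h\quad\text{and}\quad\J_{\gamma A}(y+h)=h=\epsilon(x+h).
\]
Start at $x_0:=x+h$ and let the coefficients alternate between $(\lambda,1)$ and $(1,\gamma)$. Then $x_1=y+h$, and $x_{k+2}=\epsilon x_k$ for all $k$. All iterates have positive real part, so none lies in $Z$. This is a periodic run with $m=2$ and $\hat x=0$. For small $\epsilon$, it satisfies $Q_{2j}=|y+h|/|x+h|>\rho$ for every $j$.
\end{proof}

For the classical algorithm, the loss in infinite dimension occurs even with constant coefficients.

\begin{corollary}\label{cor:classical}
In the setting of Theorem~\ref{thm:main}, let $\lambda_k\equiv1$ and $c_k\equiv c$. Then
\[
\limsup_{k\to\infty}\frac{\norm{x_{k+1}-\hat x}}{\norm{x_k-\hat x}}\leq\frac{2\kappa}{\sqrt{(2\kappa)^2+c^2}}.
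\]
For every $\Gamma\in\left]0,2\right[$, this statement becomes false in $\ell^2$ if $2\kappa$ is replaced by $\Gamma\kappa$, even when $e_k\equiv0$.
\end{corollary}

\begin{proof}
The bound is Theorem~\ref{thm:main}\ref{thm:main:2}. In Case~1 of the proof of Theorem~\ref{thm:optimal}\ref{thm:optimal:2}, take $\lambda=1$ and $t=\cot(\pi/M)$. Then $\psi=\pi/M$, and all steps have coefficients $(1,1)$. With $\Gamma_M:=1+\cos^M(\pi/M)$, the resulting run satisfies $\lim_jQ_{jm}=\Gamma_Mt/\sqrt{(\Gamma_Mt)^2+1}$. It remains to note that $\Gamma_M\to2$ as $M\to\infty$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

Under metrical subregularity, the inexact generalized proximal point algorithm converges $Q$-linearly whether or not the solution is unique. Among bounds that depend only on the current pair $(\lambda_k,\kappa/c_k)$, as in \cite[Theorem~5.6]{Ouyang}, the optimal ones are $\sigma$ for the distance to the solution set, $\rho_1$ for the iterates in finite dimension, and $\rho_2$ for the iterates in Hilbert spaces.

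Two questions are not settled here. First, most of our extremal runs use periodic coefficients. If the coefficients are required to be constant, the linear examples of \cite{GuYang} show that $\rho_1$ is still optimal wherever $\rho_1=\rho_0$, in particular for $\lambda\geq1$, and Corollary~\ref{cor:classical} shows that the doubling of $\kappa$ is still needed. The exact worst-case value of $\limsup_kQ_k$ for every other constant pair $(\lambda,t)$ remains to be found, as does its value in $\ell^2$. Second, for constant $\lambda<1$ we have not determined, in general, the worst-case root factor $\limsup_k\norm{x_k-\hat x}^{1/k}$, which lies between $\rho_0$ and $\sigma$.

\end{document}
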